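\documentclass[final]{siamltex}

\usepackage{amsmath,amssymb}

\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Kaczmarz Method with Few Random Bits and a Nearly Matching Lower Bound for Reusable Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized Kaczmarz method spends one inner product per iteration, whereas its deterministic greedy counterpart spends one for every row of the matrix. In [{\sc Y. Jiang, G. Wu, L. Jiang}, arXiv:2011.14693], randomness is first removed from the choice of the working row and then brought back, as simple random sampling, to lower the cost. We ask how much randomness a given cost requires. We consider real systems with $m$ linearly independent unit rows, $m$ large, with scaled condition number at most $\kappa$, where $\kappa^2\geq 2m$, and with error tolerance $\varepsilon\leq 1/10$. A method may be fully adaptive, but it sees the matrix $A$ only through linear measurements of $AA^T$, such as inner products of combinations of rows. It must be reusable: with probability at least $2/3$, its random choice works for all right-hand sides. We prove that with $s$ random bits the optimal number of measurements is
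\[
m\left(\kappa^2\ln^2(1/\varepsilon)/2^{s}\right)^{1/3}
\]
up to a factor polylogarithmic in $m$, provided that $2^s\leq c\,m^{3/2}/(\kappa\ln(1/\varepsilon))$ for an absolute constant $c$. This range runs from the cost of conjugate gradients to that of the accelerated randomized Kaczmarz method. First, we give a Kaczmarz method that attains the bound by reading its working rows from a fixed, non-explicit table. Second, we prove the lower bound, with no logarithmic loss. For $\kappa^2=O(m)$ and fixed $\varepsilon$, it follows that a nearly linear number of measurements needs $\log_2m-O(\log\log m)$ bits, and that $\log_2 m$ bits, the randomness of one row index, suffice. Third, we carry both bounds over to the dual system of ridge regression.
\end{abstract}

\pagestyle{myheadings}\thispagestyle{plain}
\markboth{\sc A Kaczmarz Method with Few Random Bits}{\sc A Kaczmarz Method with Few Random Bits}

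\section{Introduction}
\setcounter{equation}{0}

Consider a consistent linear system
\begin{equation}\label{sys}
Ax=b,\qquad A\in\R^{m\times n},
\end{equation}
whose rows $a_1^T,\ldots,a_m^T$ have unit length. An iteration of the Kaczmarz method \cite{Kac} picks a working row $i$ and sets
\begin{equation}\label{step}
x\leftarrow x+(b_i-a_i^Tx)\,a_i .
\end{equation}
This costs one inner product and one vector update. Strohmer and Vershynin \cite{SV} showed that independent random rows give relative error $\varepsilon$ after $O(\kappa^2\ln(1/\varepsilon))$ iterations, where $\kappa=\|A\|_F\|A^\dag\|$. Momentum lowers the count to $O(\sqrt m\,\kappa\ln(1/\varepsilon))$ \cite{LS,LW}.

Greedy rules such as that of Bai and Wu \cite{BW} often need fewer iterations than random rows, but they evaluate the whole residual each time, unless $AA^T$ has been formed. Jiang, Wu and Jiang \cite{JWJ} sharpen the selection probabilities until the rule becomes deterministic, and they call the result a partially randomized Kaczmarz method. To make it affordable, they then restrict the search to a simple random sample of the rows, as in the sampling Kaczmarz--Motzkin method \cite{DHN}. They also apply both methods to ridge regression without forming $AA^T$. In their work, randomness is unnecessary for the convergence rate and serves only to save inner products. This suggests the question studied here: how many inner products can a given amount of randomness save?

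Earlier lower bounds do not answer this question. Sun and Ye \cite{SY} showed that the cyclic order can be polynomially slower than the random order, and asked whether another deterministic variant avoids the loss. Two symmetrized orders were ruled out in \cite{XXS}; see also \cite{YD} for tight bounds on the cyclic Kaczmarz method. These results concern specific orders. Woodworth and Srebro \cite{WS} separate deterministic from randomized algorithms for finite sums, but their summands are not single linear equations. When whole matrix-vector products are counted, Krylov methods are optimal with or without randomness \cite{NY,DEM,Sha}, although randomness does help for backward error \cite{DMMM}. That model does not capture the Kaczmarz method, which spends the price of one product on $m$ adaptively chosen vectors. To our knowledge, no published result gives the optimal cost as a function of the number of random bits.

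We determine this function, up to logarithms, for systems with linearly independent rows. We count linear measurements of $AA^T$, and we ask that the random choice, once made, serve all right-hand sides. With $s$ random bits the optimal count is about $m(\kappa^2\ln^2(1/\varepsilon)/2^s)^{1/3}$. Thus every three random bits halve the work, from the cost of conjugate gradients at $s=0$ down to the cost of the accelerated randomized Kaczmarz method.

Both bounds come from one count. The matrix $AA^T$ has trace $m$, so it has at most $m/\rho$ eigenvalues above $\rho$. We show that these can spoil only about $m/\rho$ blocks of roughly $m$ Kaczmarz steps in a suitable fixed table, and a few random bits spread this damage over many runs. Conversely, an adversary can insert about $m/\rho$ such eigenvalues one after another, without changing any answer already given, so that each one wastes $m/100$ measurements.

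Section 2 recalls the known methods, defines the cost model and states the main theorem. Section 3 presents the new method, and Section 4 proves the lower bound. Section 5 treats ridge regression, and Section 6 lists what remains open.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|y\|_K^2=y^TKy$, and $\langle X,Y\rangle=\tr(XY)$. We write $\Sym$ for the real symmetric $m\times m$ matrices, $\Sym(U)$ for those with range in a subspace $U$, and $x\circ h=xh^T+hx^T$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $m$ exceeds an absolute constant $m_0$.

\section{The known methods, the cost model and the main theorem}
\setcounter{equation}{0}

Until Section 5 the rows of $A$ are linearly independent, which includes all square nonsingular systems. Put $K=AA^T$ and $y_*=K^{-1}b$. The least-norm solution of \eqref{sys} is $x_*=A^Ty_*$, and $x=A^Ty$ has error $\|x-x_*\|=\|y-y_*\|_K$. We fix
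\begin{equation}\label{par}
\kappa^2\geq 2m,\qquad 0<\varepsilon\leq\tfrac1{10},\qquad \lambda=m/\kappa^2,\qquad \ell=\ln(1/\varepsilon).
\end{equation}
The Gram matrices of the systems with $\|A\|_F\|A^\dag\|\leq\kappa$ form the class
\[
\mathcal K=\{K\in\Sym:\ K_{11}=\cdots=K_{mm}=1,\ K\succeq\lambda I\}.
\]

The main method of \cite{JWJ} reads as follows. We omit its test on the sampled row norms, since all rows have the same norm here.

\begin{algorithm}\label{alg1}
{\bf The partially randomized Kaczmarz method with simple random sampling} {\rm\cite{JWJ}}\\
{\bf Input:} $A$, $b$, a sample size and a number of iterations;\\
{\bf Output:} An approximation $x$ to $x_*$;\\
{\bf 1.} Set $x=0$, and repeat Steps 2 and 3;\\
{\bf 2.} Draw a sample of rows, and find in it a row $i$ with largest $|b_i-a_i^Tx|$;\\
{\bf 3.} Update $x$ by \eqref{step}.
\end{algorithm}

Sample size $m$ gives the deterministic rule, and sample size one gives the randomized Kaczmarz method.

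\begin{theorem}{\rm\cite{SV}}\label{thmSV}
If $K\in\mathcal K$, then $j$ steps of the randomized Kaczmarz method from zero give $\E\|x-x_*\|^2\leq(1-\kappa^{-2})^j\|x_*\|^2$.
\end{theorem}

\begin{theorem}{\rm\cite{AL,SW}}\label{thmCG}
If $K\in\mathcal K$, then conjugate gradients for $Ky=b$, started from zero, give $\|y-y_*\|_K\leq\varepsilon\|y_*\|_K$ within $C\min\{(\kappa\ell)^{2/3},m\}$ iterations.
\end{theorem}

Indeed, at most $j$ eigenvalues exceed $m/j$, so $j+C\kappa\ell/\sqrt j$ iterations suffice for every $j\geq1$. Each iteration costs $m$ inner products with rows of $A$.

These methods learn about $A$ through inner products $(A^Tu)^T(A^Tv)=u^TKv$, which are vector-matrix-vector queries \cite{RWZ} to $K$. We allow more.

\begin{definition}
A {\em measurement} is a number $\langle B,K\rangle$ with $B\in\Sym$. A {\em procedure with budget $Q$} receives $b$, makes at most $Q$ measurements, and returns a vector $y$. Each $B$, and the output, is an arbitrary deterministic function of $b$ and the earlier answers. The procedure {\em solves} $K$ if
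\begin{equation}\label{goal}
\|y-y_*\|_K\leq\varepsilon\|y_*\|_K
\end{equation}
for every $b$. A {\em method with $N$ seeds} is a list of $N$ procedures, one of which is drawn uniformly at random. It is {\em reusable} if every $K\in\mathcal K$ is solved by at least $2N/3$ of them. We write $Q_N$ for the least budget of a reusable method with $N$ seeds.
\end{definition}

A method that uses $s$ random bits has $2^s$ seeds. Arithmetic is exact, and memory and all other computation are free. The model therefore contains greedy and sampled selection, block projections, relaxation, momentum and Krylov methods. It does not contain algorithms that inspect individual entries of $A$.

Reusability is what one needs to keep a drawn sequence of rows for later right-hand sides that depend on earlier output, as in iterative refinement. The randomized Kaczmarz method has this property. Summing Theorem \ref{thmSV} over an orthonormal basis of the row space shows that it is reusable with budget $\lceil\kappa^2\ln(3m/\varepsilon^2)\rceil$. It draws about $\log_2m$ bits at every step.

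Our main theorem is stated in terms of
\begin{equation}\label{kN}
k_N=\left(\frac{\kappa^2\ell^2}{N}\right)^{1/3},\qquad N_*=\frac{m^{3/2}}{\kappa\ell}.
\end{equation}
By \eqref{par} we have $N_*<m$. For $1\leq N\leq N_*$,
\begin{equation}\label{range}
k_N\geq (N_*/N)^{1/3}\geq1,\qquad m^{1/3}\leq Nk_N=(N\kappa\ell)^{2/3}\leq m .
\end{equation}

\begin{theorem}\label{main}
Let $m\geq m_0$ and assume \eqref{par}.

{\rm(a)} If $N\leq N_*$, then $Q_N\leq C\,mk_N\ln^{10}m$. Given a fixed table that does not depend on $A$ or $b$, Algorithm \ref{alg2} attains this bound with inner products only, in $O(nmk_N\ln^{10}m)$ arithmetic operations.

{\rm(b)} If $N\leq cN_*$, then for any $N$ procedures with budget at most $c\,mk_N$ there is one matrix $K\in\mathcal K$ that none of them solves. In particular, $Q_N\geq c\,mk_N$.
\end{theorem}

\begin{remark}\label{ends}
At $N=N_*$ the quantity $mk_N$ equals $\sqrt m\,\kappa\ell$, the cost of the accelerated randomized Kaczmarz method. At $N=1$, Theorems \ref{thmCG} and \ref{main} give
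\[
Q_1=\Theta\big(m\min\{(\kappa\ell)^{2/3},m\}\big).
\]
For the lower bound when $cN_*<1$, first decrease $\kappa$ and $\ell$ until $cN_*=1$, which only makes the problem easier.
\end{remark}

\begin{remark}
Let $\kappa^2=O(m)$ and fix $\varepsilon$. For $2^s\leq cN_*$, the optimal budget with $s$ bits is $m^{4/3}2^{-s/3}$ up to logarithms. A budget $m\ln^{O(1)}m$ thus requires $\log_2m-O(\log\log m)$ bits, and $\log_2m$ bits suffice. In particular, suppose that the samples in Algorithm \ref{alg1} are produced from $s$ random bits and the observed residuals, by any rule whatever. If the method is reusable with $m\ln^{O(1)}m$ iterations, then in the worst case its samples contain on average at least $(m/2^s)^{1/3}/\ln^{O(1)}m$ rows.
\end{remark}

\section{A Kaczmarz method with few random bits}
\setcounter{equation}{0}

In this section we prove Theorem \ref{main}(a). We first construct a table of working rows for a shifted system. We then remove the shift by an outer iteration, as in \cite{FGKS,LMH}. Replacing fresh random bits by a fixed random table is Newman's idea \cite{New}. The point here is the sharp count of the blocks in the table that can fail.

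\subsection{A fixed table of working rows}

Put $\Lambda=\ln m$. As in other recent Kaczmarz solvers \cite{DY}, we first mix the rows by a Hadamard transform. The following theorem of Talagrand lets us use one fixed transform for all systems.

\begin{theorem}{\rm\cite{Tal}}\label{thmTal}
Among any $M$ orthonormal functions of modulus one on a probability space, with $M$ large, there are at least $cM$ on whose span
$\|f\|_{L_2}\leq C\sqrt{\ln M\ln\ln M}\,\|f\|_{L_1}$.
\end{theorem}

Apply it to the columns of a Walsh--Hadamard matrix of order $M\leq Cm$, keep $m$ of the selected columns, and divide by $\sqrt m$. The rows of the resulting matrix are unit vectors $f_1,\ldots,f_M\in\R^m$. For $f$ drawn uniformly from them,
\begin{equation}\label{frame}
\E ff^T=\frac1mI,\qquad \E|f^Tr|\geq\frac{\|r\|}{\Lambda\sqrt m}\quad\hbox{for all }r\in\R^m .
\end{equation}
The fast transform yields all mixed rows $A^Tf_j$ in $O(mn\Lambda)$ operations.

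Let $1\leq\rho\leq m$ and $G=K+\rho I$. For the system $Gu=r$ we use the step
\begin{equation}\label{mixed}
u\leftarrow u+\frac{f^T(r-Gu)}{f^TGf}\,f .
\end{equation}
This is the Kaczmarz projection with working row $f^T[A,\sqrt\rho\,I]$. If $A^Tu$ is updated together with $u$ and the denominators are stored, it takes one measurement and $O(n)$ operations.

A {\em block} is a sequence of $t=\lceil5000\,m\Lambda^6\rceil$ of the vectors $f_j$. Applying \eqref{mixed} along a block acts linearly on the error $e=G^{-1}r-u$. Let $\chi(K)\leq1$ be the norm of this linear map with respect to $\|\cdot\|_G$. We call the block {\em good} for $K$ if $\chi(K)\leq1/2$.

\begin{lemma}\label{table}
Draw a table of at most $m^2$ blocks, with all entries independent and uniform. With probability at least $1-1/m$ the following holds. For every $K\succeq0$ with $\tr K\leq m$, all but at most $q=\lceil Cm\Lambda^4/\rho\rceil$ blocks are good.
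\end{lemma}

\begin{proof}
{\em One matrix and one block.} Fix $K$ and an error $e\ne0$. By \eqref{frame} and the Paley--Zygmund inequality,
$(f^TGe)^2\geq\|Ge\|^2/(4\Lambda^2m)$ with probability at least $1/(4\Lambda^2)$. Since $\E f^TGf\leq2\rho$, we have $f^TGf>16\Lambda^2\rho$ with probability at most $1/(8\Lambda^2)$. Hence, with probability at least $1/(8\Lambda^2)$, a step lowers $\|e\|_G^2$ by
\[
\frac{(f^TGe)^2}{f^TGf}\geq\frac{\|e\|_G^2}{64\,m\Lambda^4}.
\]
This holds conditionally on the earlier steps, and no step increases $\|e\|_G$. By the Chernoff bound, a block contains at least $t/(16\Lambda^2)$ such steps, except with probability $\exp(-t/(64\Lambda^2))$. In that case it divides $\|e\|_G$ by at least $8$. A $1/2$-net of the unit sphere of $\|\cdot\|_G$, with at most $5^m$ points, now gives
\begin{equation}\label{onebad}
\mathbb P\{\chi(K)>1/4\}\leq\exp(-2m\Lambda^4).
\end{equation}

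{\em Stability.} Let $F$ be the $m\times t$ matrix whose columns form a block. By the Chernoff bound, with probability at least $1-1/(2m)$ no index occurs more than $2t/M$ times in any block of the table. Assume this. Then $\|F\|^2\leq2t/m$ by \eqref{frame}.

Let $\mathcal L$ be the lower triangular part of $F^TGF$, including the diagonal. The step lengths along the block form the vector $\gamma=\mathcal L^{-1}F^TGe$. The final error is $e-F\gamma$, and $\|e\|_G^2$ drops by at least $\rho\|\gamma\|^2$. Applying this to the block and to its reversal, we obtain
\begin{equation}\label{tri}
\|\mathcal L^{-1}F^TG^{1/2}\|\leq\rho^{-1/2},\qquad \|G^{1/2}F\mathcal L^{-1}\|\leq\rho^{-1/2}.
\end{equation}
Moreover, $\chi(K)=\|G^{1/2}\Phi G^{1/2}\|$ with $\Phi=G^{-1}-F\mathcal L^{-1}F^T$. Let $\widetilde K\succeq0$ satisfy $\|\widetilde K-K\|\leq\eta\rho$, and mark its quantities with a tilde. Then
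\[
\Phi-\widetilde\Phi=G^{-1}(\widetilde K-K)\widetilde G^{-1}
-F\mathcal L^{-1}(\widetilde{\mathcal L}-\mathcal L)\widetilde{\mathcal L}^{-1}F^T .
\]
Taking the lower triangular part of a $t\times t$ matrix multiplies its norm by at most $1+\lceil\log_2t\rceil$, as one sees by splitting the triangle dyadically; compare \cite{OZ}. So $\|\widetilde{\mathcal L}-\mathcal L\|\leq C\Lambda^7\eta\rho$, and \eqref{tri} gives $\|G^{1/2}(\Phi-\widetilde\Phi)\widetilde G^{1/2}\|\leq C\Lambda^7\eta$. As $G\preceq(1+\eta)\widetilde G$, it follows that
\[
\chi(K)\leq(1+\eta)\big(\chi(\widetilde K)+C\Lambda^7\eta\big).
\]
Take $\eta=c\Lambda^{-7}$. Then $\chi(\widetilde K)\leq1/4$ implies $\chi(K)\leq1/2$.

{\em All matrices.} Discard the eigenvalues of $K$ that are at most $\eta\rho/2$. The remainder is $YY^T$, where $\|Y\|_F^2\leq m$ and $Y$ has at most $\min\{m,2m/(\eta\rho)\}$ columns. Round the entries of $Y$ toward zero to multiples of $m^{-3}$. The resulting matrix $\widetilde K=\widetilde Y\widetilde Y^T$ has trace at most $m$, and
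\[
\|\widetilde K-K\|\leq\eta\rho/2+2m^{-3/2}\leq\eta\rho .
\]
At most $\exp(Cm^2\Lambda^8/\rho)$ matrices $\widetilde K$ arise in this way. For each of them, \eqref{onebad} bounds the probability that $q$ or more blocks have $\chi(\widetilde K)>1/4$ by
$m^{2q}\exp(-2qm\Lambda^4)\leq\exp(-qm\Lambda^4)$. A union bound completes the proof, once the constant in $q$ is large enough.
\end{proof}

\subsection{The method and its convergence}

Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kind. For $N\leq N_*$ put
\[
\rho=\frac m{Nk_N},\quad \mu=1+\frac\lambda\rho,\quad \pi_j=T_j(\mu),\quad
p=\left\lceil\sqrt{\frac\rho{2\lambda}}\,\log_2\frac4\varepsilon\right\rceil,\quad \delta=\frac1{6p^2}.
\]
By \eqref{kN} and \eqref{range}, we have $1\leq\rho\leq m$ and $\ell\sqrt{\rho/\lambda}=k_N$. Therefore $p\leq Ck_N$, and
\[
R:=p\lceil\log_2(2m/\delta)\rceil+\lceil3q/N\rceil\leq Ck_N\Lambda^4,\qquad NR\leq m^2 .
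\]
Fix once and for all a table of $NR$ blocks with the property in Lemma \ref{table}, and divide it into $N$ parts of $R$ blocks each.

\begin{algorithm}\label{alg2}
{\bf A Kaczmarz method with few random bits}\\
{\bf Input:} $A$, $b$, the parameters above and the table;\\
{\bf Output:} An approximation $x$ to $x_*$;\\
{\bf 1.} Form the mixed rows, draw one of the $N$ parts, and set $y_0=0$;\\
{\bf 2.} for $j=0,1,\ldots,p-1$ do\\
{\bf 3.} Set $r=b-Ky_j$ and $u=0$;\\
{\bf 4.} While $\|r-Gu\|>\delta\|r\|/\sqrt{2m}$, apply \eqref{mixed} along the next unused block of the drawn part. If a block is needed and none is left, return $x=0$;\\
{\bf 5.} Set $y_1=u$ if $j=0$, and otherwise
$y_{j+1}=\big(2\mu\pi_j(y_j+u)-\pi_{j-1}y_{j-1}\big)/\pi_{j+1}$;\\
{\bf 6.} endfor, and return $x=A^Ty_p$.
\end{algorithm}

Only Step 1 is random, and $K$ is never formed.

{\em Proof of Theorem {\rm\ref{main}(a)}.} The algorithm uses $O(Rt)=O(mk_N\Lambda^{10})$ inner products and $O(nRt)$ arithmetic operations. Fix $K\in\mathcal K$. At least $2N/3$ parts contain at most $3q/N$ blocks that are not good. We show that each such part works for every $b$.

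Since $\rho I\preceq G\preceq2m\rho I$, the loop in Step 4 ends after at most $\lceil\log_2(2m/\delta)\rceil$ good blocks. The other blocks do not increase the error, so the part is long enough. Put $e_j=y_j-y_*$. When the loop ends,
\[
\|u-G^{-1}r\|_K\leq\|r-Gu\|_{G^{-1}}\leq\delta\|r\|_{G^{-1}}\leq\delta\|e_j\|_K .
\]

It remains to analyze an inexact Chebyshev iteration; compare \cite{GO}. The matrix $Z=\mu\rho\,G^{-1}$ commutes with $K$, and its spectrum lies in $(0,1]$. As $e_j+G^{-1}r=\rho\,G^{-1}e_j$, the vectors $z_j=\pi_je_j$ satisfy
\[
z_1=Zz_0+h_0,\qquad z_{j+1}=2Zz_j-z_{j-1}+h_j,\qquad \|h_j\|_K\leq3\delta\|z_j\|_K .
\]
Thus $z_j=T_j(Z)z_0+\sum_{i<j}U_{j-1-i}(Z)h_i$. On $[-1,1]$ we have $|T_j|\leq1$ and $|U_j|\leq j+1$, so
\[
\max_{j\leq p}\|z_j\|_K\leq\|z_0\|_K+3\delta p^2\max_{j\leq p}\|z_j\|_K .
\]
Hence $\|e_p\|_K\leq2\|y_*\|_K/\pi_p$. Finally,
$\pi_p\geq\frac12(1+\sqrt{2\lambda/\rho})^p\geq2/\varepsilon$, because $1+x\geq2^x$ on $[0,1]$. \endproof

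\section{A lower bound for methods with few random bits}
\setcounter{equation}{0}

In this section we prove Theorem \ref{main}(b). As in the classical argument of Nemirovsky and Yudin \cite{NY}, we extend a tridiagonal matrix while a procedure runs. In that argument each new basis vector is orthogonal to all earlier queries. This is impossible here, since there are far more than $m$ queries. We instead cancel the effect of each extension on the earlier answers, by a perturbation that is spread over many directions and has small spectral norm.

\subsection{Hiding a rank-one matrix from the measurements}

Given a subspace $\mathcal V\subset\Sym$, write $X\equiv Y$ if $\langle B,X\rangle=\langle B,Y\rangle$ for all $B\in\mathcal V$. Fix $w\geq\ln^3m$. A linear map $\mathcal E$ from a Euclidean space to $\Sym$ is called {\em $a$-flat} if
\[
\|\mathcal E(h)\|_F^2\leq a\|h\|^2\quad\hbox{for all }h,\qquad \sum_i\mathcal E(u_i)^2\preceq awI,
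\]
where $\{u_i\}$ is an orthonormal basis. The second condition says that, for every $v$, the map $h\mapsto\mathcal E(h)v$ has squared Frobenius norm at most $aw\|v\|^2$. Consequently, for any linear map $P$ into the domain of $\mathcal E$ and any $m\times m$ matrix $O$,
\begin{equation}\label{stable}
h\mapsto O\,\mathcal E(Ph)\,O^T\quad\hbox{is }\ a\|O\|^4\|P\|^2\hbox{-flat}.
\end{equation}

The first lemma is a change of density in the spirit of Lewis \cite{Lew}. It discards the few directions that have been measured too often.

\begin{lemma}\label{balance}
Let $\mathcal V$ be spanned by $B_1,\ldots,B_q$, and let $\mathcal R$ be a subspace of $\R^m$. There are a subspace $U\subset\mathcal R$ of codimension at most $q/w$ in $\mathcal R$, and a $1$-flat map $\mathcal C:\R^q\to\Sym(\mathcal R)$, such that
\[
\mathcal C(\mathcal C^*X)\equiv X\qquad\hbox{for all }X\in\Sym(U).
\]
\end{lemma}

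\begin{proof}
Compress the $B_i$ to $\mathcal R$, and work with operators on $\mathcal R$. Fix $\delta>0$. For $0\prec S\preceq I$, let $\Gamma(S)$ be $\delta I$ plus the $q\times q$ Gram matrix of the operators $S^{1/2}B_iS^{1/2}$. The function
\[
w\ln\det S-\tfrac12\ln\det\Gamma(S)
\]
tends to $-\infty$ as $S$ becomes singular, so it has a maximizer $S$. Write $\Gamma=\Gamma(S)$, and put
\[
A_i=\sum_j(\Gamma^{-1/2})_{ij}S^{1/2}B_jS^{1/2},\qquad \Sigma=\sum_iA_i^2 .
\]
The Gram matrix of the $A_i$ is $I-\delta\Gamma^{-1}\preceq I$, so $\tr\Sigma\leq q$. The gradient of the function at $S$ is $Y=S^{-1/2}(wI-\Sigma)S^{-1/2}$.

Every direction $-vv^T$ is feasible, which gives $Y\succeq0$, that is, $\Sigma\preceq wI$. The direction $I-S$ is feasible too, which gives $\langle Y,I-S\rangle\leq0$ and hence $(I-S)Y=0$. So $S$ is the identity on $U={\rm range}\,Y$. The codimension of $U$ is the multiplicity of $w$ as an eigenvalue of $\Sigma$, and this is at most $q/w$.

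The map $\gamma\mapsto\sum_i\gamma_iA_i$ is $1$-flat. By \eqref{stable}, so is $\mathcal C(\gamma)=\sum_i\gamma_iS^{1/2}A_iS^{1/2}$. Let $X\in\Sym(U)$, and let $g=(\langle B_i,X\rangle)_i$ be its vector of measurements. Since $SXS=X$, we have $\mathcal C^*X=\Gamma^{-1/2}g$, and this vector has norm at most $\|X\|_F$. The vector of measurements of $\mathcal C(\mathcal C^*X)$ is
\[
(\Gamma-\delta I)\Gamma^{-1}g=g-\delta\,\Gamma^{-1/2}\mathcal C^*X,
\]
which differs from $g$ by at most $\sqrt\delta\,\|X\|_F$. Let $\delta\to0$ along a sequence on which the maps $\mathcal C$ and the orthogonal projectors onto $U$ converge. The limits have the stated properties.
\end{proof}

Write $\mathcal C(\gamma)=\sum_i\gamma_iC_i$. For $x\in\R^m$, define
$M_xh=\mathcal C^*(x\circ h)=(2x^TC_ih)_i$. Flatness gives $\|M_x\|_F^2\leq4w\|x\|^2$. Removing the leading singular vectors of $M_x$ therefore leaves a subspace $V_x\subset\R^m$, of codimension at most $m/100$, with
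\begin{equation}\label{Vx}
\|M_xh\|^2\leq\frac{400w}{m}\|x\|^2\|h\|^2\qquad\hbox{for }h\in V_x .
\end{equation}

We need the following inequality of Bandeira, Boedihardjo and van Handel.

\begin{theorem}{\rm\cite[Theorem 1.2 and (1.11)]{BBH}}\label{thmBBH}
Let $X_i\in\Sym$, let the $g_i$ be independent standard normal variables, and let $v=\max_{\|\gamma\|=1}\|\sum_i\gamma_iX_i\|_F$. Then
\[
\E\Big\|\sum_ig_iX_i\Big\|\leq C\Big(\Big\|\sum_iX_i^2\Big\|^{1/2}+v\ln^{3/2}m\Big).
\]
\end{theorem}

We use it in the following form. Suppose that $\gamma=\gamma_1+\cdots+\gamma_r$, where, given the past, $\gamma_l$ is a centered Gaussian vector with covariance $\Sigma_l\preceq(\sigma^2/r)I$. If $\mathcal E$ is $a$-flat, then
\begin{equation}\label{mart}
\E\|\mathcal E(\gamma)\|\leq C\sigma\sqrt{aw}.
\end{equation}
The proof is by completing the covariances, a device usually attributed to Maurey. Add to $\gamma_l$ the vector $((\sigma^2/r)I-\Sigma_l)^{1/2}g_l'$, where the $g'_l$ are independent standard Gaussian vectors, independent of the original process. The new sum has law $N(0,\sigma^2I)$, and its conditional mean given the original process is $\gamma$. Jensen's inequality, Theorem \ref{thmBBH} and $w\geq\ln^3m$ give \eqref{mart}.

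The next lemma uses a Gaussian walk in a changing subspace, as in \cite{LM}.

\begin{lemma}\label{quiet}
In the setting of Lemma \ref{balance}, let $W\subset U$ have dimension at least $m/2$, and let $\mathcal E$ be $a$-flat on $W$. There are a unit vector $z\in W$ and a matrix $E\in\Sym(\mathcal R)$ with
\[
E\equiv zz^T,\qquad \|E\|\leq\frac{Cw}m,\qquad \|E\|_F^2\leq\frac{Cw}m,\qquad
\|\mathcal E(z)\|\leq C\sqrt{\frac{aw}m}.
\]
\end{lemma}

\begin{proof}
Let $r=\lceil m/w\rceil$, $d=\lceil m/4\rceil$ and $z_0=0$. For $l=1,\ldots,r$, choose measurably a $d$-dimensional subspace of $W\cap V_{z_{l-1}}$ that is orthogonal to $h_1,\ldots,h_{l-1}$. This is possible because $m/2-m/100-r\geq d$. Let $h_l$ be a centered Gaussian vector in it, with covariance $1/(rd)$ times the identity of that subspace. Set $z_l=z_{l-1}+h_l$.

Each $rd\|h_l\|^2$ is a chi-square variable with $d$ degrees of freedom. So, with probability at least $9/10$, all $\|h_l\|^2$ lie in $[1/(2r),2/r]$. Call this event $\Omega$. The $h_l$ are orthogonal. Hence on $\Omega$ we have $\|z_l\|^2\leq2$ for all $l$ and $\|z_r\|^2\geq1/2$, and $Y=\sum_lh_lh_l^T$ satisfies
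\[
\|Y\|\leq2w/m,\qquad\|Y\|_F^2\leq4w/m .
\]

Let $\gamma_l=M_{z_{l-1}}h_l$ if $\|z_{l-1}\|^2\leq2$, let $\gamma_l=0$ otherwise, and put $\gamma=\sum_l\gamma_l$. On $\Omega$, Lemma \ref{balance} gives
\[
z_rz_r^T=Y+\sum_lz_{l-1}\circ h_l\equiv Y+\mathcal C(\gamma).
\]
By \eqref{Vx}, the conditional covariance of $\gamma_l$ is at most $800w/(mrd)$ times the identity, and $\E\|\gamma_l\|^2\leq800w/(mr)$. The $\gamma_l$ are martingale differences. Applying \eqref{mart} to $\gamma$ and to $z_r$, we get
\[
\E\|\mathcal C(\gamma)\|\leq\frac{Cw}m,\qquad
\E\|\mathcal C(\gamma)\|_F^2\leq\E\|\gamma\|^2\leq\frac{800w}m,\qquad
\E\|\mathcal E(z_r)\|\leq C\sqrt{\frac{aw}m}.
\]
By Markov's inequality, there is an outcome in $\Omega$ at which all three quantities are at most ten times these bounds. Take $z=z_r/\|z_r\|$ and $E=(Y+\mathcal C(\gamma))/\|z_r\|^2$.
\end{proof}

\subsection{Extending the matrix without changing the answers}

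Let $\theta>0$ be a small absolute constant, and let $J$ be an integer with
\begin{equation}\label{J}
\ln^3m\leq J\leq\theta m/20 .
\end{equation}
Put $w=200J$ and $L=\theta m/J\geq20$, so that $wL/m=200\theta$. The constants $C$ in this subsection do not depend on $\theta$.

We maintain a list of vectors, a list of {\em recorded} matrices with span $\mathcal V$, and a decomposition
\[
K=H+S,\qquad H=D+\tfrac12I,\qquad D\succ0 .
\]
Initially $D=\frac12I$ and $S=0$, no vector is listed, and the recorded matrices are $e_1e_1^T,\ldots,e_me_m^T$, where the $e_i$ are the coordinate vectors. Between two steps, up to $m/100$ arbitrary matrices may be recorded. Primes denote quantities after a step.

\begin{lemma}\label{extend}
If $\theta$ is small enough, the following step can be performed $J$ times in succession. Let $\xi$ be the last listed vector, with $\xi=0$ at the first step. There are $\zeta\neq0$ and $E_1,E_2\in\Sym$ such that, for any $\alpha\in[0,3]$ and $\beta\in[0,2]$, appending $\zeta$ to the list and setting
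\[
D'=D-\alpha E_1+\beta E_2,\qquad S'=S+\alpha\,\zeta\zeta^T-\beta\,\xi\circ\zeta
\]
gives:

{\rm(i)} $D'\succ0$ and $K'\equiv K$;

{\rm(ii)} $H'^{-1}x=H^{-1}x$ and $\zeta^TH'^{-1}x=0$ for every previously listed vector $x$;

{\rm(iii)} $\nu(\zeta):=1/(\zeta^TH'^{-1}\zeta)\leq5/L$.
\end{lemma}

\begin{proof}
At the start of each step we also record $D^{-1}$. The number of recorded matrices never exceeds $2Jm$. Let
\[
\mathcal R=\{h:\ h^TH^{-1}x=0\hbox{ for every listed }x\}.
\]
Passing to {\em $D$-coordinates} means replacing a vector $h$ by $\widehat h=D^{-1/2}h$, a matrix $X$ by $\widehat X=D^{-1/2}XD^{-1/2}$, and a recorded matrix $B$ by $D^{1/2}BD^{1/2}$. This preserves the relation $\equiv$. By induction on the steps we prove (i)--(iii), together with two more properties.

(iv) $\frac12D\preceq D'\preceq\frac32D$, \ $\tr D'\leq\tr D$, \ and \ $\ln\det D'\geq\ln\det D-4L$.

(v) $\zeta^TD^{-1}\zeta=L$. Moreover, on a subspace of codimension at most $m/50$ in $\mathcal R$, there is a linear map $\mathcal F$ into $\Sym(\mathcal R)$ with $\mathcal F(h)\equiv\zeta\circ h$, which is $400wL/m$-flat in $D$-coordinates.

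{\em The cross term.} We first construct a subspace $W_0\subset\mathcal R$ of dimension at least $0.9m$, and a linear map $\mathcal E:W_0\to\Sym(\mathcal R)$, such that
\begin{equation}\label{cross}
\mathcal E(h)\equiv\xi\circ h,\qquad \mathcal E\hbox{ is $C\theta$-flat in $D$-coordinates}.
\end{equation}
At the first step take $W_0=\R^m$ and $\mathcal E=0$. Otherwise, let $\mathcal R_-$ and $\mathcal F$ be the space and the map from (v) at the preceding step. By (iv), (v) and \eqref{stable}, the map $\mathcal F$ is $C\theta$-flat in the present $D$-coordinates, and $\|\widehat\xi\|^2\leq2L$. Put
\[
\psi=\nu(\xi)H^{-1}\xi,\qquad\Pi=I-\xi\psi^T .
\]
Then $\psi^T\xi=1$. By (ii), we have $\xi\in\mathcal R_-$ and $\mathcal R=\mathcal R_-\cap\psi^\perp$, so $\Pi$ maps $\mathcal R_-$ onto $\mathcal R$. Also
\[
\|D^{1/2}\psi\|^2\leq\psi^TH\psi=\nu(\xi)\leq5/L,\qquad \|D^{-1/2}\Pi D^{1/2}\|\leq1+\sqrt{10}.
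\]

Restrict the domain of $\mathcal F$ by the linear conditions $\psi^Th=0$ and $\psi^T\mathcal F(h)\psi=0$. Restrict it further by $\langle B,\mathcal F(h)-\xi\circ h\rangle=0$, for each of the at most $m/100+1$ matrices $B$ recorded since $\mathcal F$ was constructed. The remaining dimension is at least $m-J-3m/100-3\geq0.9m$. On this subspace
\[
\xi\circ h\equiv\mathcal F(h)=\Pi\mathcal F(h)\Pi^T+\xi\circ(\mathcal F(h)\psi).
\]
Both $h$ and $\mathcal F(h)\psi$ lie in $\mathcal R$. In $D$-coordinates the second vector has norm at most $\sqrt{C\theta/L}\,\|\widehat h\|\leq\frac12\|\widehat h\|$. So $h\mapsto h-\mathcal F(h)\psi$ is injective, and its inverse has norm at most $2$ in these coordinates. Let $W_0$ be its image, and define
\[
\mathcal E\big(h-\mathcal F(h)\psi\big)=\Pi\mathcal F(h)\Pi^T .
\]
Now \eqref{cross} follows from \eqref{stable}.

{\em The new vector.} By (iv), the eigenvalues $\lambda_i$ of $2D$ satisfy
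\[
\sum_i(\lambda_i-1-\ln\lambda_i)\leq4LJ=4\theta m .
\]
All terms are nonnegative, and a term with $\lambda_i<1/2$ exceeds $1/6$. Hence the eigenvectors of $D$ with eigenvalue at least $1/4$ span a space $W_1$ of codimension at most $24\theta m\leq m/10$.

Apply Lemma \ref{balance} to $\mathcal V$ and $\mathcal R$ in $D$-coordinates. It gives $\mathcal C$ and a subspace $U$ of codimension at most $m/100$ in $D^{-1/2}\mathcal R$. The space
\[
W=U\cap D^{-1/2}\big(W_0\cap W_1\cap\{\xi,D^{-1}\xi\}^\perp\big)
\]
has dimension at least $m/2$. Apply Lemma \ref{quiet} to $W$ and to $\mathcal E$, in $D$-coordinates, and let $z$ and $E$ be the result. Put
\[
\zeta=\sqrt L\,D^{1/2}z,\qquad E_1=L\,D^{1/2}ED^{1/2},\qquad E_2=\mathcal E(\zeta).
\]
Then $\zeta\in\mathcal R$ and $E_1,E_2\in\Sym(\mathcal R)$, with $E_1\equiv\zeta\zeta^T$ and $E_2\equiv\xi\circ\zeta$. Since $wL/m=200\theta$,
\begin{equation}\label{small}
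\|\widehat E_i\|\leq C\theta,\qquad\|\widehat E_i\|_F^2\leq C\theta L,\qquad i=1,2 .
\end{equation}

{\em Verification.} Clearly $K'\equiv K$. Let $X=\alpha\widehat E_1-\beta\widehat E_2$, so that $D'=D^{1/2}(I-X)D^{1/2}$. For small $\theta$, \eqref{small} gives $\|X\|\leq1/2$ and $\|X\|_F^2\leq L$. Both $I$ and $D^{-1}$ belong to $\mathcal V$, and $\zeta$ is orthogonal to $\xi$ and $D^{-1}\xi$. Therefore $\tr D'=\tr D-\alpha\|\zeta\|^2$ and $\tr X=\alpha L$. It follows that
\[
\ln\det(I-X)\geq-\tr X-\|X\|_F^2\geq-4L .
\]
This proves (i) and (iv).

For every previously listed $x$, the matrices $E_1$ and $E_2$ annihilate $H^{-1}x$. Thus $H'H^{-1}x=x$, and (ii) follows because $\zeta\in\mathcal R$.

On the spectral subspace $W_1$ we have $H\preceq3D$, so $\zeta^TH^{-1}\zeta\geq L/3$. Together with $H'\preceq\frac32H$, this gives (iii).

For (v), take in $D$-coordinates the map $h\mapsto\mathcal C(M_{\widehat\zeta}\,h)$ on $U\cap V_{\widehat\zeta}$. It has the required properties by Lemma \ref{balance}, \eqref{stable} and \eqref{Vx}.
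\end{proof}

\subsection{One matrix against all the seeds}

The last ingredient says that the far end of a suitable tridiagonal matrix still affects the first entry of its inverse.

\begin{lemma}\label{chain}
Let $0<\omega\leq1/2$ and $d_0,\ldots,d_{k-1}\in[2/3,2]$. For $\sigma>0$, define the matrix of order $k+1$
\[
T(\sigma)=\sum_{j=0}^{k-1}\big[d_j(e_j-e_{j+1})(e_j-e_{j+1})^T+\omega^2e_je_j^T\big]+\sigma e_ke_k^T,
\]
and let $\phi(\sigma)=e_0^TT(\sigma)^{-1}e_0$. Then $\phi(\omega)-\phi(1)\geq\frac14\exp(-6k\omega)\,\phi(\omega)$.
\end{lemma}

\begin{proof}
Let $v=T(\omega)^{-1}e_0$. Elimination from the last row gives $v_0=1/g_0$ and $v_{j+1}=d_jv_j/(d_j+g_{j+1})$, where
\[
g_k=\omega,\qquad g_j=\omega^2+\frac{d_jg_{j+1}}{d_j+g_{j+1}} .
\]
Since $\omega^2+2\omega/(1+\omega)\leq2\omega$, induction shows that $0<g_j\leq2\omega$. Thus $\phi(\omega)=v_0\geq1/(2\omega)$ and $v_k\geq(1+3\omega)^{-k}v_0$. Also $e_k^TT(\omega)^{-1}e_k\leq1/\omega$, because $T(\omega)\succeq\omega e_ke_k^T$. The Sherman--Morrison formula now gives
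\[
\phi(\omega)-\phi(1)=\frac{v_k^2}{(1-\omega)^{-1}+e_k^TT(\omega)^{-1}e_k}
\geq\frac\omega2\,v_k^2\geq\frac14\exp(-6k\omega)\,v_0 ,
\]
as claimed.
\end{proof}

{\em Proof of Theorem {\rm\ref{main}(b)}.} Fix $\theta$ as in Lemma \ref{extend}. Choose a small constant $c_1$, and then take the constant $c$ of the theorem much smaller. Put
\[
k=\lfloor c_1k_N\rfloor,\qquad J=N(k+1),\qquad\omega^2=\frac{10\lambda}L=\frac{10J}{\theta\kappa^2}.
\]
By \eqref{range} and $N\leq cN_*$, we have $k\geq c_1k_N/2\geq1$ and $c_1m^{1/3}/2\leq J\leq2c_1m$. So \eqref{J} holds, $\omega\leq1/2$, and the budget is at most $k\lfloor m/100\rfloor$. Moreover, $k^2\omega^2\leq20c_1^3\ell^2/\theta$, whence
\begin{equation}\label{decay}
6k\omega\leq\ell/11\leq\ln\big(1/(8\varepsilon)\big).
\end{equation}

We treat the $N$ procedures one after another, and spend $k+1$ steps of Lemma \ref{extend} on each. For a given procedure, call the new vectors $\xi_0,\ldots,\xi_k$, and put
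\[
\nu_j=\nu(\xi_j)\in(0,1/4],\qquad d_j=1+\nu_j-\omega^2\in[3/4,5/4].
\]
By (ii), these numbers do not change after $\xi_j$ has been created.

Create $\xi_0$ with $\alpha=1$ and $\beta=0$, and start the procedure on $b=\xi_0$. For $j=0,\ldots,k-1$, answer its next $\lfloor m/100\rfloor$ measurements, or all that remain, from the current $K$. Record them, and create $\xi_{j+1}$ with $\beta=d_j$. If $j<k-1$, use $\alpha=d_j+1$.

When $j=k-1$, the output $y$ is known before $\alpha$ is chosen. By Lemma \ref{chain} and \eqref{decay},
\[
\phi(\omega)-\phi(1)\geq2\varepsilon\,\phi(\omega)>\varepsilon\big(\phi(\omega)+\phi(1)\big).
\]
So we can choose $\sigma\in\{\omega,1\}$ with
\begin{equation}\label{miss}
|b^Ty-\phi(\sigma)|>\varepsilon\,\phi(\sigma).
\end{equation}
The number $\nu_k\in(0,1/4]$ depends continuously on $\alpha$. By the intermediate value theorem, some $\alpha\in[1/2,9/4]$ gives $\alpha+\nu_k=d_{k-1}+\sigma$. Use this $\alpha$, and pass to the next procedure.

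Let $K$ be the final matrix. Let $\Xi$ have all $J$ listed vectors as its columns, and let $\Delta$ be the diagonal matrix of their numbers $\nu$. By (ii), $\Xi^TH^{-1}\Xi=\Delta^{-1}$. Our choices of $\alpha$ and $\beta$ give
\begin{equation}\label{final}
K=(H-\Xi\Delta\Xi^T)+\Xi\,T\,\Xi^T,
\end{equation}
where $T$ is block diagonal, with one block $T(\sigma)$ for each procedure.

We check that $K\in\mathcal K$. Its diagonal is that of $I$, by (i). The first term in \eqref{final} is positive semidefinite, since $H^{-1/2}\Xi\Delta^{1/2}$ has orthonormal columns. By (iii), $T\succeq\omega^2I\succeq2\lambda\Delta$. As $2\lambda\leq1$, we obtain $K\succeq2\lambda H\succeq\lambda I$.

By (i), every answer we gave is correct for this $K$. Hence each procedure, run on $K$ and its own right-hand side $b$, returns the vector $y$ considered above. From \eqref{final} we get $KH^{-1}\Xi\Delta=\Xi T$, and so $\Xi^TK^{-1}\Xi=T^{-1}$. In particular, $\|y_*\|_K^2=b^TK^{-1}b=\phi(\sigma)$. If \eqref{goal} held, the Cauchy--Schwarz inequality would give
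\[
|b^Ty-\phi(\sigma)|=|y_*^TK(y-y_*)|\leq\varepsilon\,\phi(\sigma),
\]
contrary to \eqref{miss}. Therefore none of the procedures solves $K$. \endproof

\begin{remark}\label{single}
The proof uses a different right-hand side for each seed. Suppose that we require only that, for each pair $(K,b)$, two thirds of the seeds satisfy \eqref{goal}. Two lower bounds remain.

For an arbitrary method with budget $Q$, run all $N$ procedures and keep the output with the least value of $y^TKy-2b^Ty$. This shows that $N(Q+1)\geq Q_1$. For $\kappa^2=O(m)$ and fixed $\varepsilon$, a nearly linear budget thus still needs $\frac13\log_2m-O(\log\log m)$ bits.

If every procedure is linear in $b$ and the method has tolerance $\varepsilon/(8\sqrt m)$, then the full bound $c\,mk_N$ applies. Indeed, let $g=K^{1/2}y_*$ be standard Gaussian. Some seed succeeds with probability at least $2/3$ over $g$. With probability more than $1/2$, its error operator $E$ satisfies $\|Eg\|\geq\|E\|/4$ while $\|g\|\leq2\sqrt m$. Hence $\|E\|\leq\varepsilon$, and this seed solves $K$.
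\end{remark}

\section{Few random bits for ridge regression}
\setcounter{equation}{0}

Now let $A$ be any real matrix with $m$ unit rows, and let $0<\tau\leq1$. The minimizer of $\|Ax-b\|^2+\tau\|x\|^2$ is $A^Ty_*$, where
\begin{equation}\label{ridge}
(K+\tau I)\,y_*=b,\qquad K=AA^T .
\end{equation}
This is the system that \cite{JWJ} solves without forming $K$. Define $Q_N(\tau)$ as in Section 2, for the system \eqref{ridge}, with errors measured in $\|\cdot\|_{K+\tau I}$, and with the worst case taken over all such $A$.

\begin{theorem}\label{thmridge}
Let $m\geq m_0$, $0<\tau\leq1$ and $0<\varepsilon\leq1/10$. If $N\leq c\,m\sqrt\tau/\ell$, then
\[
c\,m\left(\frac{m\ell^2}{\tau N}\right)^{1/3}\leq Q_N(\tau)\leq C\,m\left(\frac{m\ell^2}{\tau N}\right)^{1/3}\ln^{10}m .
\]
The lower bound already holds for square matrices $A$.
\end{theorem}

\begin{proof}
Take $\kappa^2=m(1+\tau)/\tau\geq2m$. The map $K\mapsto(K+\tau I)/(1+\tau)$ is a bijection from the positive semidefinite matrices with unit diagonal onto $\mathcal K$. Each such $K$ is the Gram matrix of a square matrix with unit rows. A measurement of either matrix determines the same measurement of the other, and relative errors are unchanged by the scaling. So the claim follows from Theorem \ref{main}.
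\end{proof}

\begin{remark}
In the experiments of \cite{JWJ}, most iteration counts of the proposed methods hardly change as $\tau$ decreases. In our model the worst case behaves differently. For a fixed number of random bits, the budget of a reusable method must grow like $\tau^{-1/3}$ throughout the range of Theorem \ref{thmridge}. With no random bits, Remark \ref{ends} shows that it is of order $m^2$ once $\tau\leq\ell^2/m^2$, which is the cost of forming $K$.
\end{remark}

\section{Concluding Remarks}

For reusable solvers in the measurement model, we have determined the exchange rate between random bits and work, up to a factor $\ln^{10}m$, over the range between conjugate gradients and the accelerated randomized Kaczmarz method. For $\kappa^2=O(m)$ and fixed accuracy, one random row index already gives a nearly linear cost, and no reusable sampling rule can do so with substantially less randomness.

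Several questions remain open. When success is required for only one right-hand side at a time, our bounds for general methods decay like $N^{-1}$ and $N^{-1/3}$ and do not match; see Remark \ref{single}. We have not determined the cost for very tall systems, nor for $N$ beyond $N_*$. The table in Algorithm \ref{alg2} is obtained by the probabilistic method, and an explicit one would be of interest. Finally, the algorithm is meant to establish the upper bound. Its constants and logarithmic factors have not been optimized, and it has not been tested numerically.

\begin{thebibliography}{99}

\bibitem{AL} {\sc O. Axelsson, G. Lindskog}, {\em On the rate of convergence of the preconditioned conjugate gradient method}, Numerische Mathematik, 1986, 48: 499--523.

\bibitem{BW} {\sc Z.Z. Bai, W.T. Wu}, {\em On greedy randomized Kaczmarz method for solving large sparse linear systems}, SIAM Journal on Scientific Computing, 2018, 40: A592--A606.

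\bibitem{BBH} {\sc A.S. Bandeira, M.T. Boedihardjo, R. van Handel}, {\em Matrix concentration inequalities and free probability}, Inventiones Mathematicae, 2023, 234: 419--487; arXiv:2108.06312.

\bibitem{DHN} {\sc J.A. De Loera, J. Haddock, D. Needell}, {\em A sampling Kaczmarz--Motzkin algorithm for linear feasibility}, SIAM Journal on Scientific Computing, 2017, 39: S66--S87.

\bibitem{DEM} {\sc M. Derezi\'nski, E.N. Epperly, R.A. Meyer}, {\em The matrix-vector complexity of $Ax=b$}, arXiv:2602.04842, 2026.

\bibitem{DMMM} {\sc M. Derezi\'nski, M.W. Mahoney, R.A. Meyer, C. Musco}, {\em From smoothed analysis to backward error: The power of adaptive perturbations}, arXiv:2611.18545, 2026.

\bibitem{DY} {\sc M. Derezi\'nski, J. Yang}, {\em Solving dense linear systems faster than via preconditioning}, ACM Symposium on Theory of Computing, 2024.

\bibitem{FGKS} {\sc R. Frostig, R. Ge, S. Kakade, A. Sidford}, {\em Un-regularizing: approximate proximal point and faster stochastic algorithms for empirical risk minimization}, International Conference on Machine Learning, 2015.

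\bibitem{GO} {\sc G.H. Golub, M.L. Overton}, {\em The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems}, Numerische Mathematik, 1988, 53: 571--593.

\bibitem{JWJ} {\sc Y. Jiang, G. Wu, L. Jiang}, {\em A Kaczmarz method with simple random sampling for solving large linear systems}, arXiv:2011.14693, 2020.

\bibitem{Kac} {\sc S. Kaczmarz}, {\em Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen}, Bulletin International de l'Acad\'emie Polonaise des Sciences et des Lettres A, 1937, 35: 355--357.

\bibitem{LS} {\sc Y.T. Lee, A. Sidford}, {\em Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems}, IEEE Symposium on Foundations of Computer Science, 2013.

\bibitem{Lew} {\sc D.R. Lewis}, {\em Finite dimensional subspaces of $L_p$}, Studia Mathematica, 1978, 63: 207--212.

\bibitem{LMH} {\sc H. Lin, J. Mairal, Z. Harchaoui}, {\em A universal catalyst for first-order optimization}, Advances in Neural Information Processing Systems, 2015.

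\bibitem{LW} {\sc J. Liu, S.J. Wright}, {\em An accelerated randomized Kaczmarz algorithm}, Mathematics of Computation, 2016, 85: 153--178.

\bibitem{LM} {\sc S. Lovett, R. Meka}, {\em Constructive discrepancy minimization by walking on the edges}, SIAM Journal on Computing, 2015, 44: 1573--1582.

\bibitem{NY} {\sc A.S. Nemirovsky, D.B. Yudin}, {\em Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{New} {\sc I. Newman}, {\em Private vs. common random bits in communication complexity}, Information Processing Letters, 1991, 39: 67--71.

\bibitem{OZ} {\sc P. Oswald, W. Zhou}, {\em Convergence analysis for Kaczmarz-type methods in a Hilbert space framework}, Linear Algebra and its Applications, 2015, 478: 131--161.

\bibitem{RWZ} {\sc C. Rashtchian, D.P. Woodruff, H. Zhu}, {\em Vector-matrix-vector queries for solving linear algebra, statistics, and graph problems}, APPROX/RANDOM, 2020.

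\bibitem{Sha} {\sc O. Shamir}, {\em A simple complexity lower bound for solving $Ax=b$}, arXiv:2609.10874, 2026.

\bibitem{SW} {\sc D.A. Spielman, J. Woo}, {\em A note on preconditioning by low-stretch spanning trees}, arXiv:0903.2816, 2009.

\bibitem{SV} {\sc T. Strohmer, R. Vershynin}, {\em A randomized Kaczmarz algorithm with exponential convergence}, Journal of Fourier Analysis and Applications, 2009, 15: 262--278.

\bibitem{SY} {\sc R. Sun, Y. Ye}, {\em Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version}, Mathematical Programming, 2021, 185: 487--520.

\bibitem{Tal} {\sc M. Talagrand}, {\em Selecting a proportion of characters}, Israel Journal of Mathematics, 1998, 108: 173--191.

\bibitem{WS} {\sc B. Woodworth, N. Srebro}, {\em Tight complexity bounds for optimizing composite objectives}, Advances in Neural Information Processing Systems, 2016.

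\bibitem{XXS} {\sc P. Xiao, Z. Xiao, R. Sun}, {\em Understanding limitation of two symmetrized orders by worst-case complexity}, arXiv:1910.04366.

\bibitem{YD} {\sc R. Yu, J. Diakonikolas}, {\em Tight convergence bounds for the classical Kaczmarz method}, arXiv:2609.32034, 2026.

\end{thebibliography}

\end{document}
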